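# How Feedback Data Separates Drift from Input Gain under Squared Exponential Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data recorded under a state feedback $u=\pi(x)$ reveals a control-affine system only through the sum $f+g\pi$. We ask whether a Gaussian process with a composite kernel can still recover the drift $f$ and the input gain $g$, and how fast. We consider squared exponential priors with fixed hyperparameters and training states that randomly cover a ball. For continuous $\pi$, separation succeeds if and only if $\pi$ is not a quotient of functions from the two reproducing kernel Hilbert spaces. For $\pi=\tanh(P/Q)$, with coprime polynomials $P,Q$ and $Q\neq0$ on the state set, the posterior variance of $g$ after $N$ samples is $N^{-\kappa/(\kappa+4)+o(1)}$, where $\kappa=\max\{\deg P-2,\deg Q\}$. This exponent does not depend on the state dimension. When it is positive and $g$ has no zeros, feedback linearization attains a local tracking error with half this exponent. No set point controller with bounded closed-loop Lipschitz constant attains a better one.

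## I. INTRODUCTION

Designing a new controller from data requires knowing how the plant responds to inputs that have not been applied to it. For a control-affine system, this means knowing the drift $f$ and the input gain $g$ individually. Gaussian process (GP) regression with a composite kernel provides a separate posterior for each [2]. Lederer, Capone, Umlauft and Hirche [1] bound the tracking error in terms of the two posterior standard deviations $\sigma_f$ and $\sigma_g$. They control these through the $M$-fill distance and the $\rho$-gap, which are extended in [3].

These measures ask for samples with small inputs and samples with large inputs near the same state. A plant running under a fixed state feedback $\pi$ produces only one input per state. Separating $f$ from $g$ is then described as under-determined in [2], where open-loop measurements are offered as a remedy. The bound on $\sigma_g$ in [1] cannot decide the matter, because it stays away from zero whenever the inputs are bounded. This raises the question studied here: *which feedback laws generate data that separates $f$ from $g$, and at what rate?*

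Existing results cover neighboring problems. Nonlinear feedback is known to make linear plants identifiable [4]. Results for control-affine models use exciting inputs [5] or a rank condition for a finite dictionary [6]. In spatial statistics, the relative smoothness of a covariate decides whether a constant coefficient can be estimated [7], [8]. It is also known that squared exponential kernels turn local information into global information [9], and that entire functions can be extrapolated stably [10]. None of these results gives a rate for separating two unknown functions without excitation.

Our main result is the exact exponent of this rate for smoothly saturated feedback laws. We assume squared exponential priors and training states that randomly cover a ball. If $\pi=\tanh(P/Q)$, with coprime polynomials and $Q\ne0$ on the state set, then
$$\sigma_g^2(x)=N^{-\frac{\kappa}{\kappa+4}+o(1)},\qquad \kappa=\max\{\deg P-2,\ \deg Q\}.$$
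The exponent becomes one if $P/Q$ is replaced by a non-rational quotient of entire functions of finite order, or if $\pi$ is analytic with a branch point. We also characterize the continuous laws that separate at all, and transfer positive exponents to the control error.

The lower bound uses the classical Padé approximants of the exponential [12]. The upper bound adapts Kolchin's idea of differentiating an approximation to eliminate a transcendental function [13]. The closest estimates we know are the transcendence measures of Coman and Poletsky [11]. These concern polynomials of given degree along the graph of an entire function. Here the constraint is a kernel norm, and the complex poles of $P/Q$ also enter the exponent.

Section II states the problem and Section III prepares the regression estimates. Section IV derives the rates and the control error bounds. Section V evaluates examples, and Section VI concludes.

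## II. PROBLEM STATEMENT

*Notation.* Balls are closed and have positive radius. We write $\|F\|_{\mathbb B}$ for the supremum of $|F|$ on $\mathbb B$, and $C$ for constants that may change between lines. An entire function on $\mathbb C^d$ is *real* if it is real on $\mathbb R^d$. It has *finite order* if $|F(z)|\le C\exp(\|z\|^\lambda)$ for some $\lambda$.

As in [1], the plant is
$$\dot x_1=x_2,\quad\ldots,\quad \dot x_d=f(x)+g(x)u, \tag{1}$$
with scalar input $u$ and state $x$ in a ball $\mathbb X\subset\mathbb R^d$.

**Assumption 1.** The functions $f$ and $g$ are independent GPs with continuously differentiable means $\hat f,\hat g$ and kernels
$$k_{f,g}(x,x')=s_{f,g}^2\exp\big(-\|x-x'\|^2/(2l_{f,g}^2)\big),$$
where $s_f,s_g,l_f,l_g>0$ are fixed.

**Assumption 2.** The training states $x^{(i)}$ lie in a ball $\mathbb S\subset\mathbb X$. For a continuous law $\pi:\mathbb S\to\mathbb R$, the inputs and measurements are
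$$u^{(i)}=\pi(x^{(i)}),\qquad y^{(i)}=f(x^{(i)})+g(x^{(i)})u^{(i)}+\omega^{(i)},$$
with i.i.d. noise $\omega^{(i)}\sim\mathcal N(0,s_{\rm on}^2)$, $s_{\rm on}>0$. The state sequence, the noise and $(f,g)$ are mutually independent.

**Assumption 3.** There is $p_0>0$ such that, for all $i$ and all measurable $\mathbb A\subset\mathbb S$,
$$\Pr\big(x^{(i)}\in\mathbb A\mid x^{(1)},\ldots,x^{(i-1)}\big)\ge p_0\operatorname{vol}(\mathbb A).$$

Assumption 3 allows dependent states and an arbitrarily small ball $\mathbb S$. It excludes a single deterministic trajectory. The independence in Assumption 2 makes the regression formulas exact posteriors, and only Section IV-C uses it.

Let $\sigma_f^2$ and $\sigma_g^2$ be the posterior variances after $N$ samples. We measure the quality of a data-collecting law as follows.

**Definition 1.** The law $\pi$ has *separation exponent* $\gamma$ if, almost surely as $N\to\infty$,
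$$\max_{\mathbb X}\,(\sigma_f^2+\sigma_g^2)=N^{-\gamma+o(1)}\qquad\text{and}\qquad \min_{\mathbb X}\sigma_g^2=N^{-\gamma+o(1)}.$$

## III. GAUSSIAN PROCESS REGRESSION

Let $K$ be the covariance matrix of the composite kernel $k_f(x,x')+uk_g(x,x')u'$ on the first $N$ samples. Define vectors $\mathbf k_f(x)$, $\mathbf k_g(x)$ and $\mathbf y$ with entries $k_f(x^{(i)},x)$, $u^{(i)}k_g(x^{(i)},x)$ and $y^{(i)}-\hat f(x^{(i)})-\hat g(x^{(i)})u^{(i)}$. The posterior of $g$ has mean and variance [1, Lemma 1]
$$\mu_g=\hat g+\mathbf k_g^T(K+s_{\rm on}^2I)^{-1}\mathbf y,\qquad \sigma_g^2=s_g^2-\mathbf k_g^T(K+s_{\rm on}^2I)^{-1}\mathbf k_g,$$
and the same formulas hold for $f$.

The reproducing kernel Hilbert space $\mathcal H_f$ of $k_f$ consists of the real entire functions $a$ for which
$$\|a\|^2=c_f\int_{\mathbb C^d}|a(z)|^2e^{-2\|\operatorname{Im}z\|^2/l_f^2}\,dz \tag{2}$$
is finite, where $c_f$ is a normalizing constant. Its elements satisfy $|a(z)|\le s_f\|a\|\exp(\|\operatorname{Im}z\|^2/l_f^2)$ [14]. The same holds for $\mathcal H_g$. Hence, for some $c$, both unit balls lie in
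$$\mathcal E_c=\big\{F\text{ entire}:\ |F(z)|\le e^{c(1+\|z\|^2)}\big\}.$$

For $w=(a,b)\in\mathcal H=\mathcal H_f\times\mathcal H_g$, put
$$h_w=a+\pi b,\qquad \|w\|_N^2=\|a\|^2+\|b\|^2+s_{\rm on}^{-2}\sum_{i=1}^Nh_w(x^{(i)})^2 .$$
The operator $\Phi w=(h_w(x^{(i)}))_{i\le N}$ satisfies $\Phi\Phi^*=K$. By the Woodbury identity, the posterior covariance is represented by $(I+s_{\rm on}^{-2}\Phi^*\Phi)^{-1}$. Therefore
$$\sigma_f^2(x)=\max_{\|w\|_N\le1}a(x)^2,\qquad \sigma_g^2(x)=\max_{\|w\|_N\le1}b(x)^2. \tag{3}$$
The corresponding identities hold for derivatives of $f$ and $g$, and for $f+g\pi$.

We will construct elements of $\mathcal H$ with the weight $\chi(z)=\exp(-\delta z^Tz)$, where $\delta=1/(4\max\{l_f,l_g\}^2)$. It satisfies
$$|\chi(z)|^2e^{-\|\operatorname{Im}z\|^2/l_{f,g}^2}\le e^{-2\delta\|z\|^2}. \tag{4}$$
Testing (3) with a multiple of $(0,\chi)$ gives
$$\min_{\mathbb X}\sigma_g^2\ge 1/(CN), \tag{5}$$
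so no exponent exceeds one. The closed-loop sum $f+g\pi$ is always learned at essentially this rate, as the information gain argument of [15] shows.

**Lemma 1.** Under Assumptions 1–3, almost surely, for all large $N$ and all $w\in\mathcal H$,
$$\|h_w\|^2_{L^2(\mathbb S)}\le CN^{-1}(\log N)^{d+3}\,\|w\|_N^2 .$$

*Proof.* The variances $v_N(x)=\max_{\|w\|_N\le1}h_w(x)^2$ are uniformly bounded on $\mathbb S$ and nonincreasing in $N$. Successive Schur complements give
$$\sum_{i\le N}v_{i-1}(x^{(i)})\le C\sum_{i\le N}\log\big(1+s_{\rm on}^{-2}v_{i-1}(x^{(i)})\big)=C\log\det(I+s_{\rm on}^{-2}K).$$
Expand the factor $\exp(x^Tx'/l_{f,g}^2)$ of each kernel, and split the series after $J=\lceil\log N\rceil$ terms. This gives $K=K_1+K_2$ with positive semidefinite parts, where $\operatorname{rank}K_1\le2J^d$, $\|K_1\|\le CN$ and $\operatorname{tr}K_2\le NC^J/J!=O(1)$. Thus
$$\log\det(I+s_{\rm on}^{-2}K)\le\log\det(I+s_{\rm on}^{-2}K_1)+s_{\rm on}^{-2}\operatorname{tr}K_2\le C(\log N)^{d+1}.$$
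Assumption 3 gives $\mathrm E\,v_{i-1}(x^{(i)})\ge p_0\,\mathrm E\int_{\mathbb S}v_N$ for $i\le N$. Hence $\mathrm E\int_{\mathbb S}v_N\le C(\log N)^{d+1}/N$. Apply Markov's inequality and the Borel–Cantelli lemma along $N=2^j$, and use monotonicity in between. Since $h_w^2\le v_N\|w\|_N^2$, the claim follows. ∎

We also need two standard ways of propagating smallness. See [10] for sharp results related to the first.

**Lemma 2.** Let $\mathbb B\subset\mathbb R^d$ be a ball and $0<\theta<1$.

(i) For every locally uniformly bounded family of entire functions and every $r>0$, there is $C$ such that all members satisfy $\max_{\|z\|\le r}|F(z)|\le C\|F\|_{\mathbb B}^\theta$.

(ii) For every family that is bounded in each $C^k(\mathbb B)$, there is $C$ such that all members satisfy $\|F\|_{C^1(\mathbb B)}\le C\|F\|_{L^2(\mathbb B)}^\theta$.

*Proof.* For (i), enlarge $r$ so that $\|z\|\le r$ contains $\mathbb B$. Bernstein's growth inequality, applied in each variable, gives $\max_{\|z\|\le r}|T|\le C_1^n\|T\|_{\mathbb B}$ for polynomials of degree at most $n$. For any $\beta>0$, Cauchy's estimates show that the Taylor polynomial of degree $n$ approximates $F$ on $\|z\|\le r$ within $C_\beta e^{-\beta n}$. Hence
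$$\max_{\|z\|\le r}|F|\le C_1^n\big(\|F\|_{\mathbb B}+2C_\beta e^{-\beta n}\big).$$
Only the case $0<\|F\|_{\mathbb B}<1$ needs proof. Take $n=\lceil\beta^{-1}\log(1/\|F\|_{\mathbb B})\rceil$ with $\beta\ge(\log C_1)/(1-\theta)$. Part (ii) is the Gagliardo–Nirenberg interpolation inequality with $k$ large. ∎

## IV. QUALITY ASSESSMENT OF FEEDBACK DATA FOR LEARNING-BASED CONTROL

### A. Condition for Separation

The model perturbations that are invisible under $\pi$ form the subspace
$$\mathcal H_0=\{w\in\mathcal H: h_w=0\text{ on }\mathbb S\}.$$
It is nontrivial exactly when $\pi b=-a$ on $\mathbb S$ for some $a\in\mathcal H_f$ and some nonzero $b\in\mathcal H_g$. This is the meaning of "$\pi$ is a quotient".

**Theorem 1.** Let Assumptions 1–3 hold. If $\mathcal H_0=\{0\}$, then almost surely $\sigma_f,\sigma_g\to0$ uniformly on $\mathbb X$. Otherwise, $\inf_N\sigma_g(x)>0$ for almost every $x\in\mathbb X$.

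*Proof.* Suppose that $w=(a,b)\in\mathcal H_0$ has norm one. Then $\|w\|_N=1$, so $\sigma_g\ge|b|$ by (3). The entire function $b$ is nonzero, since otherwise $a$ would vanish on $\mathbb S$ and hence everywhere. Its real zeros therefore form a null set.

Suppose that $\mathcal H_0=\{0\}$. Fix $x$, and let $w_N$ be maximizers for either problem in (3). They are bounded in $\mathcal H$, and weak convergence implies pointwise convergence. By Lemma 1 and Fatou's lemma, every weak limit point lies in $\mathcal H_0$. Thus $\sigma_f(x),\sigma_g(x)\to0$. Dini's theorem makes the convergence uniform. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold. Let $\pi=A/B$ for real entire functions with $B\ne0$ on $\mathbb X$ and
$$|A(z)|\le Ce^{C\|z\|+\|\operatorname{Im}z\|^2/(2l_f^2)},\qquad |B(z)|\le Ce^{C\|z\|+\|\operatorname{Im}z\|^2/(2l_g^2)}.$$
Then $\inf_N\min_{\mathbb X}\sigma_g>0$.

*Proof.* By (2) and (4), the pair $(-\chi A,\chi B)$ lies in $\mathcal H_0$. Apply (3). ∎

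Subject to a nonvanishing denominator, Corollary 1 covers rational expressions in the states and in sines, cosines and exponentials of affine functions. It also covers the learned feedback linearizing law of [1] with a frozen data set, a constant reference and polynomial prior means. Indeed, $|k_f(x',z)|\le s_f^2\exp(\|\operatorname{Im}z\|^2/(2l_f^2))$, and likewise for $k_g$. Data recorded under that controller never separates $f$ from $g$.

### B. Exact Separation Exponents

A smooth saturation can change this conclusion. Let $R=P/Q$ be a quotient of entire functions of finite order. If $R$ is rational, we take $P,Q$ to be coprime polynomials and set
$$\kappa(R)=\max\{\deg P-2,\ \deg Q\}.$$
Otherwise we set $\kappa(R)=\infty$ and read $\kappa/(\kappa+4)$ as one.

To bound the variances from above, we must limit the cancellation in $Ue^{2R}+V$ for $U,V\in\mathcal E_c$. We first do so in one variable, using a variant of Cartan's lemma [16].

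**Lemma 3.** Let $\Pi(z)=c_0\prod_j(z-\zeta_j)$ be a nonzero polynomial of degree at most $n$, where $n\ge2$. Define
$$\mathcal M(z_0,r)=|c_0|\prod_j(r+|\zeta_j-z_0|).$$
Then $|\Pi|\le\mathcal M(z_0,r)$ on $|z-z_0|\le r$. Moreover, there is $s\in[r/2,r]$ such that, on the whole circle $|z-z_0|=s$,
$$|\Pi(z)|\ge e^{-Cn}\mathcal M(z_0,r),\qquad \sum_j\frac1{|z-\zeta_j|}\le\frac{Cn\log n}{r},$$
with an absolute constant $C$.

*Proof.* The first claim is the triangle inequality. For the second, scale to $r=1$ and put $s_j=|\zeta_j-z_0|$, so that $|z-\zeta_j|\ge|s-s_j|$. Remove from $[1/2,1]$ all points within $1/(8n)$ of some $s_j$. A set of length at least $1/4$ remains. On it, the nonnegative functions
$$\sum_j\log\frac{1+s_j}{|s-s_j|}\qquad\text{and}\qquad\sum_j\frac1{|s-s_j|}$$
have integrals at most $Cn$ and $Cn\log n$. Markov's inequality yields a point $s$ at which both are suitably bounded. ∎

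The quantity $\mathcal M$ is multiplicative in $\Pi$, and its values at two fixed pairs $(z_0,r)$ differ by a factor $e^{O(n)}$. The circle obtained for $(z_0,r)=(0,1)$ meets $\mathbb I=[-1,1]$. Hence $\|\Pi\|_{\mathbb I}$ and $\mathcal M(0,1)$ also agree up to such a factor.

**Lemma 4.** Let $R$ be a quotient of entire functions of finite order in one variable, without poles on $\mathbb I$. Let $\kappa=\kappa(R)$ and $0<\gamma<\kappa/(\kappa+4)$. For every $c>0$ there is $C$ such that
$$|U(0)|\le C\,\|Ue^{2R}+V\|_{\mathbb I}^{\gamma}\qquad\text{for all }U,V\in\mathcal E_c .$$

*Proof.* Write $R=P/Q$. If $R$ has finitely many poles, choose $Q$ to be a polynomial with exactly these zeros, counted with multiplicity. Then $P=QR$ is still entire of finite order. Put $H=Ue^{2R}+V$.

*Step 1: Reduction to polynomials.* Suppose that the claim fails. For each $j\in\mathbb N$, take a pair with $|U(0)|>j\|H\|_{\mathbb I}^\gamma$, and define $L$ by $e^{-\gamma L}=|U(0)|/j$. Along this sequence,
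$$L\to\infty,\qquad \|H\|_{\mathbb I}\le e^{-L},\qquad |U(0)|\ge e^{-\gamma L}.$$
Write $X\lesssim Y$ for $X\le e^{o(L)}Y$, and $X\approx Y$ if this holds in both directions. Let $n=\lceil3L/\log L\rceil$. Factors $e^{O(n)}$, including powers of $n$, are absorbed by this notation.

Replace $U,V$ by their Taylor polynomials of degree $n$. By Cauchy's estimates on $|z|=2\sqrt n$, this changes them on $\mathbb I$ by at most $e^{O(n)}n^{-n/2}=e^{-(3/2+o(1))L}$. The new functions therefore satisfy
$$\|H\|_{\mathbb I}\lesssim e^{-L},\qquad |U|,|V|\lesssim1\ \text{ on }|z|\le\sqrt n. \tag{6}$$
Cauchy's estimates on fixed circles show that they remain locally uniformly bounded.

Along a subsequence, $\|U\|_{\mathbb I}\approx e^{-\alpha L}$ for some $\alpha\in[0,\gamma]$. Since $\alpha<1$ and $|e^{2R}|$ is bounded above and below on $\mathbb I$, also $\|V\|_{\mathbb I}\approx e^{-\alpha L}$. Let $\mathcal M$ refer to $\Pi=UV$. Then
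$$\mathcal M(z_0,1)\approx e^{-2\alpha L}\quad\text{for each fixed }z_0. \tag{7}$$
We will show that $\alpha\ge\kappa/(\kappa+4)$, which contradicts $\alpha\le\gamma$.

*Step 2: Elimination of the exponential.* Define
$$W=(U'+2R'U)H-UH'=UV\Big(2R'+\frac{U'}U-\frac{V'}V\Big). \tag{8}$$
Markov's inequality for polynomials gives $\|U'\|_{\mathbb I}\lesssim e^{-\alpha L}$, and Lemma 2(ii) gives $\|H'\|_{\mathbb I}\lesssim e^{-L}$. Hence $\|W\|_{\mathbb I}\lesssim e^{-(1+\alpha)L}$. The functions
$$Q^2W=2(P'Q-PQ')UV+Q^2(U'V-UV') \tag{9}$$
are entire and locally uniformly bounded. Lemma 2(i) yields
$$|Q^2W|\lesssim e^{-(1+\alpha)L}\quad\text{on each fixed disc}. \tag{10}$$

Let $r\le\sqrt n$, and let $z$ lie on the circle that Lemma 3 provides for $UV$ and $(z_0,r)$. There $|U'/U-V'/V|\le Cn\log n/r$. Thus (8) gives
$$\frac{r|R'(z)|}{n\log n}\to\infty\quad\Longrightarrow\quad\mathcal M(z_0,r)\lesssim|W(z)|. \tag{11}$$

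*Step 3: Poles of $R$ attract zeros of $UV$.* Let $z_0$ be a pole of order $k$. Take $t>1/k$ and $r=n^{-t}$. On the corresponding circle, $r|R'|\ge n^{tk}/C$, and $|Q|^{-2}$ is bounded by a power of $n$. By (10) and (11),
$$\mathcal M(z_0,n^{-t})\lesssim e^{-(1+\alpha)L}.$$
Fix $\eta>0$, and let $J$ count the zeros of $UV$ within distance $\eta$ of $z_0$. Comparing the products factor by factor and using (7), we obtain
$$e^{(1-\alpha)L}\lesssim\frac{\mathcal M(z_0,1)}{\mathcal M(z_0,n^{-t})}\le n^{tJ}(1+1/\eta)^{2n}.$$
Since $t>1/k$ is arbitrary, $J\log n\ge(k(1-\alpha)-o(1))L$.

Now take any finite set of poles, of total multiplicity $q\ge0$, and choose $\eta$ so that their neighborhoods are disjoint. A fixed disc then contains at least $(q(1-\alpha)-o(1))L/\log n$ zeros of $UV$. For $t>0$, each contributes a factor of at least $n^t/C$ to $\mathcal M(0,n^t)/\mathcal M(0,1)$. All other factors are at least one. Hence
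$$\mathcal M(0,n^t)\gtrsim e^{(tq(1-\alpha)-2\alpha)L}\qquad\text{for every }t>0. \tag{12}$$
By (6) and Lemma 3, $\mathcal M(0,\sqrt n)\lesssim1$. Taking $t=1/2$ in (12) gives $\alpha\ge q/(q+4)$. This finishes the proof if $R$ has infinitely many poles, or if $R$ is rational with $\kappa=\deg Q$.

*Step 4: Growth at infinity.* Now $Q$ is a polynomial of degree $q$, and two cases remain.

(a) $P$ is a polynomial of degree $p>q+2$. Put $\lambda=2$ and take $1/(p-q)<t<1/2$.

(b) $P$ is transcendental. Choose $\lambda\ge2$ with $|P|+|P'|\le C\exp(|z|^\lambda)$, and take $0<t<1/\lambda$.

In both cases, (6) and (9) give $|Q^2W|\lesssim1$ on $|z|\le n^{1/\lambda}$. By (10) and Hadamard's three circles theorem,
$$|Q^2W|\lesssim e^{-(1-\lambda t)(1+\alpha)L}\quad\text{on }|z|\le n^t. \tag{13}$$
The circle of Lemma 3 for $(z_0,r)=(0,n^t)$ contains a point satisfying the hypothesis of (11). In case (a), every point does, because $r|R'|\ge n^{t(p-q)}/C$. In case (b), $Q^2R'$ is a transcendental entire function, so its maximum modulus grows faster than every power of the radius.

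Since $|Q|\ge1/C$ on this circle, (11)–(13) imply
$$(1+tq)(1-\alpha)\le\lambda t(1+\alpha).$$
In case (b), letting $t\to0$ gives $\alpha\ge1$. In case (a), letting $t\to1/(p-q)$ gives $p(1-\alpha)\le2(1+\alpha)$. This means $\alpha\ge(p-2)/(p+2)=\kappa/(\kappa+4)$. ∎

We can now determine the exponent in any dimension. The statement allows a feedforward term and a state-dependent amplitude, as in sliding mode control with a boundary layer.

**Theorem 2.** Let Assumptions 1–3 hold with
$$\pi=R_0+R_1\tanh R .$$
Here $R_0$ and $R_1\not\equiv0$ are real rational functions, and $R=P/Q$ is a quotient of real entire functions of finite order. Suppose that $Q$ and the denominators of $R_0,R_1$ have no zeros on $\mathbb X$. Then $\pi$ has separation exponent
$$\frac{\kappa}{\kappa+4},\qquad\kappa=\kappa(R).$$
The lower bound on $\sigma_g$ holds for every placement of the training states in $\mathbb S$.

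*Proof.* Let $D$ be the product of the denominators of $R_0$ and $R_1$.

*Lower bound.* For $\kappa=\infty$, use (5). Otherwise let $p=\deg P$ and $q=\deg Q$. The diagonal Padé approximants of $e^{2y}$ are $T_n(y)/T_n(-y)$, where
$$T_n(y)=\sum_{k=0}^nc_{n,k}y^k,\qquad c_{n,k}=\frac1{k!}\prod_{j=0}^{k-1}\frac{2n-2j}{2n-j}\in\Big(0,\frac1{k!}\Big].$$
They satisfy Hermite's identity [12]
$$T_n(-y)e^{2y}-T_n(y)=\frac{(-1)^n(2y)^{2n+1}}{(2n)!}\int_0^1\tau^n(1-\tau)^ne^{2y\tau}\,d\tau.$$
Let $E_n$ and $O_n$ be the even and odd parts of $T_n$. Dividing the identity by $e^{2y}+1$ gives, for real $y$,
$$|E_n(y)\tanh y-O_n(y)|\le\frac{|2y|^{2n+1}}{(2n)!}. \tag{14}$$
Define $w_n=(a_n,b_n)$ by
$$a_n=-\chi DQ^n\big(R_0E_n(R)+R_1O_n(R)\big),\qquad b_n=\chi DQ^nE_n(R).$$
By (14), $|h_{w_n}|\le e^{O(n)}n^{-2n}$ on $\mathbb S$. Since $E_n\ge1$ on $\mathbb R$, we have $|b_n|\ge e^{-O(n)}$ on $\mathbb X$.

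Both components are sums of $O(n)$ terms $c_{n,k}\chi P^kQ^{n-k}$, each multiplied by one of three fixed polynomials. By (2), (4) and the formula for Gaussian moments, such a term has norm at most $e^{O(n)}n^{(kp+(n-k)q)/2}/k!$. Since $1/k!\le e^nn^{-k}$, this is at most
$$e^{O(n)}n^{(k(p-2)+(n-k)q)/2}\le e^{O(n)}n^{\kappa n/2}.$$
Consequently,
$$\|w_n\|_N^2\le e^{O(n)}\big(n^{\kappa n}+Nn^{-4n}\big).$$
Choose the least $n$ with $n^{(\kappa+4)n}\ge N$. Then $n=o(\log N)$ and $(\kappa+4)n\log n=(1+o(1))\log N$. Now (3) yields $\min_{\mathbb X}\sigma_g^2\ge N^{-\kappa/(\kappa+4)-o(1)}$.

*Restriction to lines.* We claim that for every $x\in\mathbb X$ and every finite $k\le\kappa$, some restriction $t\mapsto R(x+tv)$ with $v\in\mathbb R^d$ has $\kappa$-value at least $k$.

If $R$ is rational, the common complex zeros of $P$ and $Q$ form an algebraic set of codimension at least two, which does not contain $x$. A generic line through $x$ misses this set and preserves both degrees. The exceptional directions lie in a proper algebraic subset of $\mathbb C^d$, so some real direction works.

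If $R$ is not rational, suppose that all these restrictions are rational of bounded degree. Write $R(x+tv)=\sum_jr_j(v)t^j$ with homogeneous polynomials $r_j$. The Hankel matrix $(r_{i+j}(v))$ has bounded rank for all real $v$. Its large minors vanish identically, so it has finite rank over the field $\mathbb R(v)$. By Kronecker's criterion, the series is rational in $t$ over that field. Clearing denominators and fixing a generic small $t$ shows that $R$ is rational, a contradiction.

*Upper bound.* For $\kappa=0$, the prior variances suffice. Otherwise fix $0<\gamma<\kappa/(\kappa+4)$ and a ball $\mathbb B\subset\mathbb S$ on which $R_1\neq0$. For $w=(a,b)$ with $\|w\|_N\le1$, the functions
$$U_w=D\big(a+(R_0+R_1)b\big),\qquad V_w=D\big(a+(R_0-R_1)b\big)$$
belong to a fixed class $\mathcal E_c$. They satisfy
$$U_we^{2R}+V_w=D(e^{2R}+1)h_w. \tag{15}$$
Consider the closed sets
$$\mathbb F_j=\big\{x\in\mathbb B:\ |U(x)|\le j\,\|Ue^{2R}+V\|_{\mathbb B}^\gamma\ \text{ for all }U,V\in\mathcal E_c\big\}.$$
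Every interior point of $\mathbb B$ lies in some $\mathbb F_j$. To see this, choose a line through it as above with $k/(k+4)>\gamma$, scale $v$ so that $x+\mathbb Iv\subset\mathbb B$, and apply Lemma 4. By Baire's theorem, one $\mathbb F_j$ contains a ball $\mathbb B'$.

By Lemmas 1 and 2(ii), almost surely $\|h_w\|_{\mathbb B}\le N^{-1/2+o(1)}$, uniformly over $\|w\|_N\le1$. By (15), first $U_w$ and then $V_w$ are bounded by $N^{-\gamma/2+o(1)}$ on $\mathbb B'$. Since $DR_1\ne0$ there, the same bound holds for $a$ and $b$. Lemma 2(i) extends it to $\mathbb X$. Apply (3) and let $\gamma\uparrow\kappa/(\kappa+4)$. ∎

The exponent is independent of the dimension, the hyperparameters, the noise level and the sampling ball. It is determined by the behavior of the controller at complex states. The posterior variance stays large when some model perturbation of moderate norm nearly cancels in $f+g\pi$. Each pole of $R$ forces zeros into such a perturbation, and these zeros increase its norm.

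If the continuation of $\pi$ is multivalued, the perturbation has to cancel on two branches at once. This gives the best possible exponent.

**Theorem 3.** Let Assumptions 1–3 hold, and let $\pi$ be analytic near an interior point $x_0$ of $\mathbb S$. Suppose that analytic continuation along some closed path in $\mathbb C^d$ returns a different germ $\tilde\pi$ at $x_0$. Then $\pi$ has separation exponent one.

*Proof.* Let $\mathbb B\subset\mathbb S$ be a small ball around $x_0$. Cover the path by a finite chain of overlapping complex balls on which the continuations of $\pi$ are bounded. Choose $r$ so that $\|z\|\le r$ contains these balls and $\mathbb X$. For $\|w\|_N\le1$, put $m=\max_{\|z\|\le r}(|a|+|b|)$ and $\epsilon=\|h_w\|_{\mathbb B}$.

The continuations of $h_w$ along the chain are bounded by $Cm$. Repeated use of the two-constants theorem gives $\vartheta\in(0,1)$, independent of $w$, such that
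$$|a+\pi b|+|a+\tilde\pi b|\le Cm^{1-\vartheta}\epsilon^\vartheta\quad\text{on }\mathbb B.$$
On a smaller ball where $\pi\ne\tilde\pi$, this bounds $|a|+|b|$. Lemma 2(i) gives $m\le C(m^{1-\vartheta}\epsilon^\vartheta)^\theta$ for every $\theta\in(0,1)$. Hence
$$m\le C\epsilon^{\theta\vartheta/(1-\theta+\theta\vartheta)}.$$
The exponent tends to one as $\theta\to1$. By Lemmas 1 and 2(ii), $\epsilon\le N^{-1/2+o(1)}$ almost surely. Conclude with (3) and (5). ∎

### C. Ultimate Error Bound for Feedback Linearization

We now use the data to design a new controller. Let $r_{\rm ref}\in C^d$ have a bounded $d$-th derivative, and let $x_{\rm ref}=(r_{\rm ref},\ldots,r_{\rm ref}^{(d-1)})$ stay in a compact subset of the interior of $\mathbb X$. With $e=x-x_{\rm ref}$, the feedback linearizing law of [1] has the form
$$u=\frac{r_{\rm ref}^{(d)}-k_c^Te-\mu_f(x)}{\mu_g(x)}. \tag{16}$$
The gain vector $k_c$ is fixed and makes the nominal error dynamics $\dot e=A_ce$ exponentially stable.

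**Theorem 4.** Let Assumptions 1–3 hold, and let $\pi$ have separation exponent $\gamma>0$. There is $\epsilon_0>0$ such that the following holds almost surely on the event that $g$ has no zeros in $\mathbb X$. For all large $N$, every trajectory of (1), (16) with $\|e(0)\|\le\epsilon_0$ stays in $\mathbb X$ and satisfies
$$\limsup_{t\to\infty}\|e(t)\|\le N^{-\gamma/2+o(1)}.$$

*Proof.* Given the training states, $\xi_N=(f-\mu_f,g-\mu_g)$ is a centered GP with smooth paths and the posterior covariance. Let $m_N^2$ be its conditional expected squared norm in the Sobolev space $H^{d+1}(\mathbb X)$.

By (3), every $w$ with $\|w\|_N\le1$ is bounded by $N^{-\gamma/2+o(1)}$ on $\mathbb X$. By Lemma 2(i) and Cauchy's estimates, so are its derivatives of each fixed order. The version of (3) for derivatives gives $m_N\le N^{-\gamma/2+o(1)}$.

The moments of a Gaussian norm are equivalent, so $\Pr(\|\xi_N\|_{H^{d+1}}>N^\eta m_N)\le C_kN^{-k\eta}$ for all $k\in\mathbb N$ and $\eta>0$. The Borel–Cantelli lemma and the Sobolev embedding give
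$$\|\xi_N\|_{C^1(\mathbb X)}\le N^{-\gamma/2+o(1)}\quad\text{almost surely}. \tag{17}$$
For large $N$, the function $\mu_g$ is thus bounded away from zero, and the input (16) is uniformly bounded on $\mathbb X$. While $x\in\mathbb X$, the error obeys $\dot e=A_ce+(0,\ldots,0,\Delta)^T$ with $\Delta=f-\mu_f+(g-\mu_g)u$. Therefore
$$\|e(t)\|\le C_0\exp(-t/C_0)\|e(0)\|+N^{-\gamma/2+o(1)},$$
where $C_0\ge1$ depends only on $A_c$. Choose $C_0\epsilon_0$ to be half the distance of the reference from the boundary of $\mathbb X$. ∎

This rate could conceivably be an artifact of the controller (16). The next result excludes that possibility for set points $x^*=(x_1^*,0,\ldots,0)$ in the interior of $\mathbb X$.

**Theorem 5.** Let Assumptions 1 and 2 hold. Let $u=\psi(x)$ be any Lipschitz state feedback computed measurably from the first $N$ samples, and let $\Lambda$ be a Lipschitz constant of $f+g\psi$ on $\mathbb X$. For every $\varepsilon\in(0,1)$, with probability at least $1-C\sqrt\varepsilon$, all closed-loop trajectories that stay in $\mathbb X$ satisfy
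$$\Lambda\limsup_{t\to\infty}\|x(t)-x^*\|\ge\varepsilon\,\sigma_g(x^*).$$
The constant $C$ depends only on the prior and on $x^*$.

*Proof.* Put $Z(u)=f(x^*)+g(x^*)u$, $\hat u=\psi(x^*)$ and $\sigma=\sigma_g(x^*)$. The time average of $\dot x_d$ along a bounded trajectory tends to zero. Hence $|Z(\hat u)|\le\Lambda\limsup_t\|x(t)-x^*\|$, and it suffices to bound $\Pr(|Z(\hat u)|\le\varepsilon\sigma)$.

The posterior variance of $Z(u)$ is a nonnegative quadratic in $u$ with leading coefficient $\sigma^2>0$. It is therefore at least $\sigma^2(u-u_0)^2$, where the minimizer $u_0$ depends only on the training states.

If $|\hat u-u_0|\ge\sqrt\varepsilon$, then given the data, $Z(\hat u)$ is Gaussian with standard deviation at least $\sqrt\varepsilon\,\sigma$. This case contributes probability at most $\sqrt\varepsilon$.

Otherwise, $|Z(\hat u)|\le\varepsilon\sigma$ implies $|Z(u_0)|\le\varepsilon s_g+\sqrt\varepsilon\,|g(x^*)|$. Given $g$ and the states, $Z(u_0)$ is Gaussian with standard deviation $s_f$. This case contributes at most $(\varepsilon s_g+\sqrt\varepsilon\,\mathrm E|g(x^*)|)/s_f$. ∎

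In the setting of Theorem 4, (17) keeps $\Lambda$ bounded for the law (16). Taking $\varepsilon=1/\log N$ shows that its set point error is $N^{-\gamma/2+o(1)}$ in probability. No family of state feedbacks with bounded $\Lambda$ has a better exponent. For the data-collecting laws of Corollary 1, no such family achieves a vanishing error.

## V. EVALUATION OF EXAMPLES

### A. Setting

Let $d=2$ and $\nu=-k_1x_1-k_2x_2$ with $k_1,k_2>0$. The data is recorded under a nominal linearizing law $(\nu-\hat f)/\hat g$, passed through a smooth saturation. The first example below uses the prior model $\hat f=0$, $\hat g=20$ of [1], with a constant reference.

### B. Results

| Data-collecting law | $\kappa$ | $\sigma_g^2$ | Set point error of (16) |
|---|---|---|---|
| $\tanh(\nu/20)$ | $0$ | bounded below | Theorem 4 does not apply |
| $\tanh(\nu+x_1^3)$ | $1$ | $N^{-1/5}$ | $N^{-1/10}$ |
| $\tanh\big(\nu/(1+x_1^2)\big)$ | $2$ | $N^{-1/3}$ | $N^{-1/6}$ |
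| $\tanh(\nu+x_1^5)$ | $3$ | $N^{-3/7}$ | $N^{-3/14}$ |
| $\tanh(\nu+\sin x_1)$ | $\infty$ | $N^{-1}$ | $N^{-1/2}$ |
| $\arctan(\nu/20)$ | n/a | $N^{-1}$ | $N^{-1/2}$ |

Factors $N^{o(1)}$ are omitted. The first row follows from Corollary 1, and the next four from Theorem 2. The last follows from Theorem 3, using the branch points of $\arctan$ at $\pm\mathrm i$. Without the saturation, Corollary 1 applies to all six laws and none of them separates.

Two limitations should be kept in mind. First, the results are asymptotic, and we do not estimate the sample size at which the exponents become visible. The onset cannot be uniform in the law: $\tanh(\nu+\epsilon x_1^3)$ has exponent $1/5$ for every $\epsilon\ne0$, but does not separate for $\epsilon=0$.

Second, the results rely on the analytic prior. The Hilbert space of a Matérn kernel contains all smooth compactly supported functions. For smooth $\pi$ it therefore contains invisible pairs $(-\pi b,b)$, and (3) rules out separation. If the plant is not drawn from the squared exponential prior, the computed $\sigma_g$ still decays at the rates above, since it does not depend on the measurements. It may then be overconfident, in line with [9].

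## VI. CONCLUSION

Under squared exponential priors and random coverage of a ball, data from a deterministic feedback law can separate the drift from the input gain. For rational laws saturated by a hyperbolic tangent, the exact exponent is $\kappa/(\kappa+4)$ and can be read from two polynomial degrees. When positive, it also determines the set point accuracy achievable with bounded closed-loop gain. Exponents for several inputs, and finite-sample versions of these rates, remain open.
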